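# Training-Time Batch Normalization Makes Multilayer Perceptrons Universal on Centered Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

At inference, batch normalization (BN) is an affine map and adds no functions to a network. During training it couples the examples of a batch, and we determine which functions this coupling can approximate. Consider a multilayer perceptron with BN at every hidden unit and no other interaction between examples. We prove that its training-time maps approximate exactly the continuous, permutation-equivariant, translation-invariant functions of the batch. Two hidden layers are necessary and sufficient, and a single network can serve all batch sizes. When the stabilizing constant of BN is zero, scale invariance is the only further restriction on nondegenerate batches, and two hidden layers still suffice. For ReLU networks with input dimension $d$, a positive stabilizer and any batch size of at least two, the minimal width for universality is $2d+1$ or $2d+2$, compared with $d+1$ for ordinary networks. The minimal width of the last hidden layer is exactly $2d+1$. Finally, the training-time and inference-time functions of one network can be prescribed independently, to any accuracy.

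## 1 Introduction

Batch normalization (BN) (Ioffe and Szegedy, 2015) standardizes each pre-activation with the mean and variance of the current batch. The output on one example therefore depends on the others, and networks are known to use this dependence. It provides shortcuts in contrastive learning (He et al., 2020; Wu and Johnson, 2021), makes few-shot learners transductive (Bronskill et al., 2020), and supports adaptation to distribution shift (Schneider et al., 2020). Under the name context normalization, it supplies the interaction between points in a widely used architecture for point correspondences (Yi et al., 2018).

These observations show that information passes between examples, but they do not say how much. Universality theorems exist for architectures with pooling or attention layers. To our knowledge, the corresponding problem for BN has remained open:

> *Which functions of a batch can a network approximate when its examples interact only through BN, and what depth and width does it need?*

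There are three obstacles. First, BN removes batch averages, whereas a pooling layer supplies them. Any feature that is constant across the batch is erased at the next layer, so the usual constructions for set functions do not apply. Second, each unit is divided by its own batch-dependent spread, so normalized pre-activations do not form a linear space. Third, a narrow network must carry partial results through many layers, and each layer centers them again.

We address the first two by placing the switching hyperplanes so that they depend on the batch essentially only through the centroid of its features. The third turns out to be a real obstruction, whose cost we determine up to one unit. We prove the following.

- **A characterization at the minimal depth.** Two hidden layers approximate every continuous function of an example and its batch that is invariant under their common translation. The approximation is uniform over batch sizes. One hidden layer does not suffice (Theorem 2, Corollary 3, Proposition 4).

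- **Universality without the stabilizer.** With $\varepsilon=0$ the network is also scale invariant. Two hidden layers remain universal on nondegenerate batches, subject to this invariance (Theorem 7).

- **BN nearly doubles the minimal width.** ReLU networks of width $2d+2$ are universal. For every batch size $B\ge2$, networks with at most $2d$ units in the last hidden layer are not, whatever their other layers (Theorems 8 and 9).

- **The training-time function does not constrain the inference-time function.** Any approximable behavior on batches of size $B$ can be combined with any continuous function at inference, using the exact stored statistics (Theorem 10).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the results and their proofs. Sections 5–7 give a discussion, limitations and conclusions.

## 2 Related Work

Two literatures are relevant: the analysis of normalized networks, and approximation theory for set functions and narrow networks.

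### 2.1 The Functions Computed with Batch Normalization

Giannou et al. (2023) and Burkholz (2024) prove that tuning only the normalization parameters of a random network can reproduce a target network. There, normalization acts as a coordinatewise affine map, and the target is a function of one example. Yang et al. (2019) and Daneshmand et al. (2021) keep the dependence on the batch and study signal propagation at random weights. Wu et al. (2023) show that this dependence distorts the objective optimized by shuffling SGD. None of these works describes the class of batch maps obtained as the weights vary.

Balestriero and Baraniuk (2022) observe that, with zero shift, the ReLU hyperplanes of a BN layer pass through the batch centroid. Qi et al. (2026) give the offset from the centroid for general shifts and scales. We use their formula and their notion of a frozen-batch map.

### 2.2 Universality of Set Networks and Narrow Networks

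Universality with pooling layers is studied by Zaheer et al. (2017), Lucas et al. (2018) and Sannai et al. (2019). The closest result is that of Segol and Lipman (2020): a pointwise network is not equivariantly universal, but becomes so after one layer that adds a pooled feature to every point. Their width bound grows with the set size. Pevný and Kovařík (2019) treat pooling networks on probability measures, and Furuya et al. (2025) prove universality of transformers uniformly over the number of tokens. Our model has no pooling layer, attention layer or unnormalized hidden unit. As in the last two works, we finish the density proofs with the Stone–Weierstrass theorem.

For ordinary ReLU networks with scalar output, the minimal width for uniform approximation is $d+1$ (Hanin and Sellke, 2017). Our upper bound adapts the register model of Kidger and Lyons (2020), together with the computing and uncomputing of intermediate values from reversible computation (Bennett, 1973). Our lower bound uses an equivariant Borsuk–Ulam theorem.

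## 3 Preliminaries and Functional Framework

### 3.1 Networks and evaluation modes

**Notation.** A batch is a tuple $X=(x_1,\dots,x_B)\in(\mathbb R^d)^B$, with centroid $\bar x$, empirical measure $\mu_X$ and spread
$$s(X):=\Big(\tfrac1B\textstyle\sum_i|x_i-\bar x|^2\Big)^{1/2}.$$
We write $\mu g:=\int g\,d\mu$, and $\|\cdot\|$ denotes the supremum norm. The activation $\sigma$ is continuous and not a polynomial. In Section 4.4 it is ReLU.

**Networks.** Let $\mu$ be a compactly supported probability measure, and set $h^{(0)}(x\mid\mu):=x$. Unit $j$ of hidden layer $l$ has pre-activation $g_j:=\langle w_j,h^{(l-1)}(\cdot\mid\mu)\rangle$ and output
$$
h^{(l)}_j(x\mid\mu):=\sigma\!\left(\gamma_j\,\frac{g_j(x)-\mu g_j}{\sqrt{\operatorname{Var}_\mu g_j+\varepsilon}}+\beta_j\right).\tag{1}
$$
The stabilizer $\varepsilon\ge0$ is fixed. A bias in $g_j$ would cancel and is omitted. The network output is $f(x\mid\mu):=c+\langle a,h^{(L)}(x\mid\mu)\rangle$. The *depth* is the number $L$ of hidden layers, and the *width* is the size of the largest one.

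**Evaluation modes.** For fixed $\mu$, the function $f(\cdot\mid\mu)$ is the *frozen-batch map*. The *training map* is
$$f^{\rm tr}(X):=\big(f(x_i\mid\mu_X)\big)_{i=1}^B .$$
Given a distribution of batches, the *inference map* $f^{\rm inf}$ replaces each mean and variance in (1) by its expectation under the training-time forward pass, with the variance multiplied by $B/(B-1)$. This is the definition of Ioffe and Szegedy (2015).

When $\varepsilon=0$, we consider only training maps and set $0/0:=0$. Every normalized pre-activation then lies in $I:=[-\sqrt B,\sqrt B]$, since its mean square over the batch is at most one.

### 3.2 Symmetries and centered pairs

Permuting the batch permutes the entries of $f^{\rm tr}$. Adding one vector to all examples leaves the first layer, and hence $f^{\rm tr}$, unchanged. We call a map $T:(\mathbb R^d)^B\to\mathbb R^B$ *admissible* if it is continuous and has these two symmetries. For $\varepsilon>0$, every training map is admissible. For $\varepsilon=0$, training maps are also invariant under $X\mapsto tX$ with $t>0$.

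By translation invariance, $f(x\mid\mu)=f(y\mid\nu)$, where $y$ and $\nu$ are obtained by subtracting the mean of $\mu$. Let $D$ be a closed ball of any radius about the origin, and define
$$
\mathcal Z:=\{(y,\nu):\ y\in D,\ \nu\text{ a probability measure on }D\text{ with mean }0\}.
$$
With the weak topology on measures, $\mathcal Z$ is a compact metrizable space. It contains centered batches of every size. For $G\in C(\mathcal Z)$ put
$$
\bar G(\nu):=\int G(y,\nu)\,d\nu(y),\qquad \Pi G:=G-\bar G .
$$
Uniform continuity of $G$ makes $\bar G$ continuous. Thus $\Pi$ is a projection on $C(\mathcal Z)$ of norm at most two. We call $G$ *centered* if $\Pi G=G$. The coordinates $y_k$ are centered.

### 3.3 Results used in the proofs

In addition to the Stone–Weierstrass and Tietze theorems, we use three published results.

**(F1)** (Leshno et al., 1993.) If $\sigma$ is continuous and not a polynomial, the span of the functions $\sigma(\langle w,\cdot\rangle+\beta)$ is dense in $C(K)$ for every compact $K\subset\mathbb R^n$.

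**(F2)** (Newey and McFadden, 1994, Lemma 2.4.) Let $\Theta$ be a compact subset of a Euclidean space, $w$ a random vector, and $k(\theta,w)$ a bounded measurable function. Suppose that, for each $\theta$, the function $k(\cdot,w)$ is continuous at $\theta$ with probability one. Then $\mathbb E\,k(\cdot,w)$ is continuous, and the averages of $k(\cdot,w)$ over independent copies of $w$ converge to it uniformly on $\Theta$, in probability.

**(F3)** (Dold, 1983.) A continuous self-map of a sphere that commutes with a free action of a nontrivial finite group is not null-homotopic. In particular, it is surjective.

## 4 Expressive Power under Training-Time BN

The results fall into three groups.

- *Characterizations* (Sections 4.1–4.3) identify the approximable functions and the minimal depth.
- *Width bounds* (Section 4.4) concern ReLU networks of arbitrary depth.
- *A consequence for inference* (Section 4.5) compares two evaluation modes of the same network.

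### 4.1 Decoupling the switching offset from the batch spread

Consider a ReLU unit with $\gamma\neq0$. Let $\bar u$ be the centroid of its inputs and $v$ the batch variance of its pre-activation. By Qi et al. (2026, Lemma 1), the unit switches on the hyperplane
$$
\langle w,u-\bar u\rangle=-\frac{\beta}{\gamma}\sqrt{v+\varepsilon}.\tag{2}
$$
The right-hand side becomes insensitive to $v$ in two regimes: when $v\ll\varepsilon$, and when $\beta/\gamma\to0$. We use the first here and the second in Section 4.3.

A *centering network* is a network in which (1) is replaced by $\sigma(\Pi g_j+\beta_j)$. This is the mean-only normalization of Salimans and Kingma (2016).

**Lemma 1 (Reduction to centering).** *Let $\varepsilon>0$, and let $f^0$ be a centering network with weights $w_j$. For $t>0$, let $f^t$ be the BN network with weights $tw_j$, scales $\gamma_j=\sqrt\varepsilon/t$, and the same shifts and output layer. Then $f^t\to f^0$ uniformly on $\mathcal Z$ as $t\to0$, and the same holds for every hidden unit.*

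*Proof.* Let $g$ be the inner product of $w_j$ with the preceding layer of $f^t$. The unit outputs
$$
\sigma\!\left(\frac{\Pi g}{\sqrt{1+t^2\operatorname{Var}_\nu g/\varepsilon}}+\beta_j\right).
$$
If the preceding layer converges uniformly, then so does $\Pi g$, and $\operatorname{Var}_\nu g$ stays bounded. Since $\sigma$ is uniformly continuous on bounded sets, the claim follows by induction over the layers. ∎

### 4.2 Two hidden layers are necessary and sufficient

**Theorem 2 (Universality over all batch sizes).** *Let $\varepsilon>0$. Centering networks of depth two, and BN networks of depth two, are dense in $C(\mathcal Z)$.*

*Proof.* Let $\mathcal S$ be the span of the functions $y\mapsto\sigma(\langle w,y\rangle+\beta)$. Since $y$ is centered, centering networks of depth two compute all functions
$$
c+\sum_{m=1}^M a_m\,\sigma\big(\phi_m(y)-\nu\phi_m+\beta_m\big),\qquad\phi_m\in\mathcal S.\tag{3}
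$$

The linear space $\Pi\mathcal S$ separates the points of $\mathcal Z$. Indeed, suppose that $\phi(y)-\nu\phi=\phi(y')-\nu'\phi$ for all $\phi\in\mathcal S$. By (F1), $\delta_y-\nu=\delta_{y'}-\nu'$ as signed measures. Their first moments are $y$ and $y'$, so $y=y'$, and then $\nu=\nu'$.

The span of $\{e^{v}:v\in\Pi\mathcal S\}$ is therefore a unital algebra that separates points, and so it is dense. By (F1), applied to the exponential on the range of $v$, each $e^v$ is a uniform limit of functions (3). Lemma 1 transfers the conclusion to BN networks. ∎

**Corollary 3 (Characterization of training maps).** *Let $\varepsilon>0$. A map $T:(\mathbb R^d)^B\to\mathbb R^B$ is a limit of training maps, uniformly on compact sets, if and only if it is admissible. Depth two suffices.*

*Proof.* Admissibility is preserved under such limits. Conversely, let $T$ be admissible, let $K\subset\mathbb R^d$ be compact, and let $D$ have radius at least $\operatorname{diam}K$. Write $\nu_X$ for the centered empirical measure of $X$, and define
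$$\pi:K^B\times\{1,\dots,B\}\to\mathcal Z,\qquad\pi(X,i):=(x_i-\bar x,\nu_X).$$
Two arguments have the same image only if they differ by a translation and a permutation. Hence $T_i(X)$ is constant on the fibers of $\pi$. A continuous surjection between compact Hausdorff spaces is a quotient map, so $T_i(X)=F(\pi(X,i))$ for a continuous $F$ on the image of $\pi$. Extend $F$ to $\mathcal Z$ by Tietze's theorem and apply Theorem 2. ∎

**Remark 1 (Examples).** Softmax self-attention on centered tokens and regularized whitening are coordinatewise in $C(\mathcal Z)$. Learning rules are also covered. Suppose that each example is a feature–label pair, and evaluate the frozen-batch map at a query whose label is set to zero. The residual of this query under ridge regression with an intercept is a function in $C(\mathcal Z)$, and it equals minus the prediction. One BN network of depth two thus approximates this predictor for all sample sizes, on data in a fixed bounded set.

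**Proposition 4 (One hidden layer fails).** *For $B\ge4$, networks of depth one do not approximate all admissible maps.*

*Proof.* If $x_1=\bar x$, a network of depth one outputs $c+\sum_ja_j\sigma(\beta_j)$ on $x_1$, whatever the rest of the batch. For a unit vector $e$, this applies to both
$$(0,e,-e,0,\dots,0)\qquad\text{and}\qquad(0,e,e,-2e,0,\dots,0).$$
The admissible map $T_i(X):=\frac1B\sum_k\langle e,x_k-\bar x\rangle^3$ takes different values on these batches. ∎

### 4.3 Universality without the stabilizer

For $\varepsilon=0$, rescaling a weight vector has no effect, and Lemma 1 is unavailable. Instead, we use the fact that the side of a through-centroid hyperplane on which an example lies does not depend on the normalizing variance.

Call a batch *nondegenerate* if it contains at least three distinct points and, when $d\ge2$, is not contained in a line. For $B\ge3$, these batches form an open set of full measure. Fix a compact set $\mathcal K$ of nondegenerate batches. For $X\in\mathcal K$ and $i\le B$, let $\nu$ be the empirical measure of the points $(x_k-\bar x)/s(X)$, and let $y:=(x_i-\bar x)/s(X)$. The resulting pairs $p=(y,\nu)$ form a compact space $\mathcal Y$, a quotient of $\mathcal K\times\{1,\dots,B\}$. The output of every unit is a function on $\mathcal Y$.

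Let $\Sigma$ be the covariance of $\nu$, so that $\operatorname{tr}\Sigma=1$. For $w\in\mathbb R^d$ and $z\in\operatorname{supp}\nu$, define
$$
u_w(z):=\frac{\langle w,z\rangle}{\sqrt{w^\top\Sigma w}},\qquad
\xi_{p,w}:=\delta_{u_w(y)}-(u_w)_\#\nu ,
$$
where $\#$ denotes the push-forward. The signed measures $\xi_{p,w}$ on $I$ describe what remains of the first layer after the second layer has centered it. They determine $p$ even when they are known only up to a common factor.

**Lemma 5 (Rigidity of standardized projections).** *Let $p=(y,\nu)$ and $p'=(y',\nu')$ be in $\mathcal Y$. Let $O$ be the set of $w$ for which $\langle w,\cdot\rangle$ is injective on each of the two supports. If $\lambda\in\mathbb R$ satisfies $\xi_{p,w}=\lambda\,\xi_{p',w}$ for all $w\in O$, then $\lambda=1$ and $p=p'$.*

*Proof.* The set $O$ is the complement of finitely many hyperplanes. For $w\in O$, each of the two signed measures has exactly one positive atom and at least two negative atoms. Hence $\lambda>0$, and the positive atoms lie at a common point $u=u_w(y)=u'_w(y')$. Standardized projections have mean zero and variance one, so comparing first and second moments gives
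$$u=\lambda u,\qquad u^2-1=\lambda(u^2-1).$$
Since $u$ and $u^2-1$ cannot both vanish, $\lambda=1$. Consequently $(u_w)_\#\nu=(u'_w)_\#\nu'$.

On a connected component $O'$ of $O$, the order of the projected points is constant. Matching them in this order gives a mass-preserving bijection $z\mapsto z'$ between the supports. It sends $y$ to $y'$ and satisfies
$$
\langle w,z'\rangle=\rho(w)\langle w,z\rangle\quad(w\in O'),\qquad
\rho(w):=\sqrt{w^\top\Sigma'w\,/\,w^\top\Sigma w}.
$$
For $d=1$ we have $\rho=1$, and the proof is complete.

For $d\ge2$, choose linearly independent $z_1,z_2\in\operatorname{supp}\nu$. The identity
$$\langle w,z_1'\rangle\langle w,z_2\rangle=\langle w,z_2'\rangle\langle w,z_1\rangle$$
holds on $O'$ and is polynomial, so it holds everywhere. Restricting it to $z_1^\perp$ shows that $z_1'=\rho_0z_1$ for some scalar $\rho_0$. Thus $\rho=\rho_0>0$ on a nonempty open set, and $z'=\rho_0z$ for every $z$. Both covariances have trace one, so $\rho_0=1$. ∎

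A first-layer unit can be discontinuous at batches on which its variance vanishes. Averaging over directions removes these discontinuities. For an open ball $U\subset\mathbb R^d$ and $\psi\in C(I)$, put
$$
\Psi_{U,\psi}(p):=\frac1{\operatorname{vol}U}\int_U\xi_{p,w}(\psi)\,dw,
$$
and let $\mathcal V$ be the span of these functions.

**Lemma 6 (Features available to the second layer).**

1. *Every $\Psi\in\mathcal V$ is continuous. It is a uniform limit on $\mathcal Y$ of functions $\Pi\phi$, where $\phi$ is a linear combination of first-layer outputs.*
2. *If $\Psi(p)=\lambda\Psi(p')$ for all $\Psi\in\mathcal V$, then $\lambda=1$ and $p=p'$.*

*Proof.* For a fixed batch, $w^\top\Sigma w>0$ for almost every $w$. For such $w$, the bounded function $\xi_{p,w}(\psi)$ is continuous at that batch. By (F2), $\Psi_{U,\psi}$ is continuous and is a uniform limit of averages
$$\frac1M\sum_m\xi_{p,w_m}(\psi)=\Pi\Big[\frac1M\sum_m\psi(u_{w_m})\Big](p).$$
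By (F1), $\psi$ can be approximated on $I$ by linear combinations of the functions $\sigma(\gamma\,\cdot+\beta)$. This proves the first claim.

For the second claim, shrink $U$ to a point $w\in O$, where both integrands are continuous in $w$. This gives $\xi_{p,w}(\psi)=\lambda\xi_{p',w}(\psi)$ for every $\psi$, and Lemma 5 applies. ∎

**Theorem 7 (Universality for $\varepsilon=0$).** *Let $T$ be a continuous, permutation-equivariant map from the nondegenerate batches to $\mathbb R^B$, invariant under translations and positive rescalings. On every compact set $\mathcal K$ of nondegenerate batches, $T$ is a uniform limit of training maps of depth two with $\varepsilon=0$.*

*Proof.* As in Corollary 3, $T$ defines a function $F\in C(\mathcal Y)$. Let $\mathcal N$ be the uniform closure of the depth-two networks in the space of bounded functions on $\mathcal Y$. It is a linear space, and we must show that $F\in\mathcal N$.

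Lemma 6(2) with $\lambda=0$ shows that the functions in $\mathcal V$ have no common zero. By compactness, there are $\Psi_1,\dots,\Psi_N\in\mathcal V$ such that
$$r:=\Big(\textstyle\sum_k\Psi_k^2\Big)^{1/2}\ge r_0>0\quad\text{on }\mathcal Y.$$

*Step 1: averaging over through-centroid hyperplanes.* Fix $\Psi\in\mathcal V$. For a standard Gaussian vector $\zeta\in\mathbb R^N$, let $\Psi^\zeta:=\Psi+\sum_k\zeta_k\Psi_k$. At each $p$, this is a Gaussian variable with mean $\Psi(p)$ and standard deviation $r(p)$. Hence, for $\eta>0$,
$$
\mathbb E\operatorname{sign}\Psi^\zeta=\operatorname{erf}\!\Big(\frac{\Psi}{\sqrt2\,r}\Big),\qquad
\mathbb P\big(|\Psi^\zeta|\le2\eta\big)\le\frac{2\eta}{r_0}.\tag{4}
$$
Both integrands satisfy the hypothesis of (F2). We can therefore choose $\zeta^1,\dots,\zeta^M$ so that both empirical averages are uniformly within $\eta$ of their expectations.

By Lemma 6(1), choose combinations $\phi_m$ of first-layer outputs with $\|\Pi\phi_m-\Psi^{\zeta^m}\|\le\eta$. Let $S>0$ bound their batch standard deviations on $\mathcal Y$, and let $\widehat\phi_m$ be their normalized values. Let $\chi$ be the clipping function onto $[-1,1]$.

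Wherever $|\Psi^{\zeta^m}|>2\eta$, the value $\Pi\phi_m$ has the same sign as $\Psi^{\zeta^m}$ and modulus greater than $\eta$. The batch variance is then positive, $|\widehat\phi_m|\ge\eta/S$, and
$$\chi(S\widehat\phi_m/\eta)=\operatorname{sign}\Psi^{\zeta^m}.$$
Together with (4), this gives
$$
\Big\|\frac1M\sum_m\chi(S\widehat\phi_m/\eta)-\operatorname{erf}\!\Big(\frac{\Psi}{\sqrt2\,r}\Big)\Big\|\le\eta+2\Big(\eta+\frac{2\eta}{r_0}\Big).
$$
Each summand lies in $\mathcal N$, by (F1) on $I$. Letting $\eta\to0$, we obtain $\operatorname{erf}(v)\in\mathcal N$ for every $v$ in the linear space $\mathcal W:=\{\Psi/r:\Psi\in\mathcal V\}$.

*Step 2: odd products.* The map $t\mapsto\operatorname{erf}(tv)$ is a norm-convergent power series with values in the closed subspace $\mathcal N$. All odd Taylor coefficients of $\operatorname{erf}$ are nonzero, so $v^{2k+1}\in\mathcal N$ for every $k\ge0$. By polarization, $\mathcal N$ contains every product of an odd number of elements of $\mathcal W$.

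*Step 3: all continuous functions.* Let $\mathcal A$ be the unital algebra spanned by products of an even number of elements of $\mathcal W$. Suppose that $v(p)^2=v(p')^2$ for all $v\in\mathcal W$. A linear space is not the union of two proper subspaces, so $v(p)=\pm v(p')$ with the same sign for all $v$. Lemma 6(2) then gives $p=p'$.

Thus $\mathcal A$ separates points and is dense in $C(\mathcal Y)$. By Step 2, $v\mathcal A\subset\mathcal N$, and hence $vC(\mathcal Y)\subset\mathcal N$, for each $v\in\mathcal W$. With $v_k:=\Psi_k/r$ we have $\sum_kv_k^2=1$, so $F=\sum_kv_k(v_kF)\in\mathcal N$. ∎

**Remark 2 (Geometry of the construction).** For ReLU, $\chi(t)=\sigma(t+1)-\sigma(t-1)-1$. Each summand in Step 1 then consists of two units with $\beta/\gamma=\pm\eta/S$. By (2), their hyperplanes enclose a thin slab around the centroid for every batch. Steps 1 and 2 are a Gaussian form of the classical fact that averages of hemisphere indicators recover odd functions on a sphere (Rubin, 1999). Lemma 5 removes the restriction to odd functions.

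**Remark 3 (Minimal depth).** Depth two is also necessary in Theorem 7 for $B\ge4$. In Proposition 4, divide the target by $s(X)^3$. If $d\ge2$, perturb the two batches so that they are not collinear, keeping $x_1=\bar x$.

### 4.4 The minimal width

In this section $\sigma$ is ReLU and $\varepsilon>0$. Centered functions can be carried through a network without loss. The batch mean of the output cannot, and it must be created by the last hidden layer.

**Theorem 8 (Upper bound).** *BN networks of width $2d+2$ whose last hidden layer has $2d+1$ units are dense in $C(\mathcal Z)$. They therefore approximate every admissible map on compact sets, for every batch size.*

*Proof.* By Lemma 1, it suffices to construct centering networks.

*Step 1: registers.* If $G$ is centered and $\beta\ge\|G\|$, then $\sigma(G+\beta)=G+\beta$, and the next layer removes the constant. One unit per layer can therefore carry a centered function. We call such a sequence of units a register. We use $2d+1$ registers. The first $d$ hold $y$, and the others start at zero.

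With one additional unit, a layer can update any register $R$ by
$$
R\leftarrow R+a\,\Pi\sigma(\ell+\beta),\tag{5}
$$
where $\ell$ is a linear combination of the registers. The additional unit computes $\sigma(\ell+\beta)$, and the addition is absorbed into the weights of the next layer. Rescaling a register is absorbed in the same way.

*Step 2: filling one register.* Let $G\in C(\mathcal Z)$ be centered. Applying $\Pi$ to (3) shows that $G$ is uniformly approximated by functions
$$G':=\sum_{m=1}^Ma_m\Pi\sigma(\Pi\phi_m+\beta_m),\qquad\phi_m\in\mathcal S .$$
Take a register $R$ that holds $R_0=0$, and let $\eta>0$. For $m=1,\dots,M$, perform three operations:

1. Add $\Pi\phi_m$ to $R$, using updates (5) that read only $y$.
2. Apply $R\leftarrow R+\eta a_m\Pi\sigma(R+\beta_m)$.
3. Subtract $\Pi\phi_m$ from $R$, again reading only $y$.

The net effect is
$$R_m=R_{m-1}+\eta a_m\Pi\sigma(\Pi\phi_m+R_{m-1}+\beta_m).$$
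By induction, $\|R_m\|=O(\eta)$ as $\eta\to0$. Since $\sigma$ is Lipschitz, $\|R_M/\eta-G'\|=O(\eta)$. Thus an empty register can be filled with any centered function, to any accuracy, without changing the other registers.

*Step 3: restoring the batch mean.* Let $F\in C(\mathcal Z)$, and put
$$
c:=\bar F(\delta_0),\qquad
\kappa(\nu):=\sum_{k=1}^d\int\sigma(y_k)\,d\nu,\qquad
\alpha:=\frac{\bar F-c}{\kappa+\tau}\quad(\tau>0).
$$
Because $\nu$ has mean zero, the continuous function $\kappa\ge0$ vanishes only at $\delta_0$. The function $\bar F-c$ is small near $\delta_0$, and $\kappa$ is bounded below outside any neighborhood of $\delta_0$. Hence $\alpha\kappa\to\bar F-c$ uniformly as $\tau\to0$.

Fix a small $\tau$, let $A:=\|\alpha\|$, and define the centered functions $P_k:=(A+\alpha(\nu))y_k$. Since $A+\alpha\ge0$,
$$
Q:=\sum_{k=1}^d\big(\sigma(P_k)-A\sigma(y_k)\big)=\alpha\sum_{k=1}^d\sigma(y_k),
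\qquad\text{so}\qquad\bar Q=\alpha\kappa .
$$
With $G:=\Pi(F-Q)$, we obtain
$$c+G+Q=F+\big(\alpha\kappa-(\bar F-c)\big),$$
which is uniformly close to $F$.

Fill the $d+1$ empty registers with approximations of $P_1,\dots,P_d$ and $G$. The last hidden layer consists of the $2d$ units $\sigma(P_k)$ and $\sigma(y_k)$, and one unit carrying $G$. The output layer forms $c+G+Q$. This expression is Lipschitz in the register contents, so their errors can be made negligible. The statement about admissible maps follows as in Corollary 3. ∎

The last layer of this construction cannot be made smaller.

**Theorem 9 (Lower bound).** *Let $B\ge2$, and consider the admissible map $T_i(X):=\sin(\pi s(X)/2)$. Every BN network with at most $2d$ units in its last hidden layer satisfies*
$$\sup_{\bar x=0,\ s(X)\le3}\ \max_i\,|f^{\rm tr}_i(X)-T_i(X)|\ge\tfrac12 .$$

*Proof.* Suppose that the error is less than $1/2$. We show that the last hidden layer has at least $2d+1$ units.

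*Step 1: a symmetric family of batches.* Choose a prime $q$ dividing $B$, and let $E:=\{z\in\mathbb R^q:\sum_iz_i=0\}$. An element $Y\in E^d$ specifies $q$ points of $\mathbb R^d$ with sum zero. Repeating each point $B/q$ times gives a batch, and its spread $s$ is a Euclidean norm on $E^d$. The group $\mathbb Z_q$ acts by cyclic shifts. This action is free away from the origin, because $q$ is prime.

Let $f_i(Y)$ be the output at the $i$th point, and let $f_*$ be the output on the zero batch. The assumed accuracy implies, for all $i$,
$$
f_i(Y)>f_*\ \text{ if }s(Y)=1,\qquad f_i(Y)<f_*\ \text{ if }s(Y)=3.\tag{6}
$$

Unit $j$ of the last hidden layer outputs $\sigma(Z_{j,i}(Y)+\beta_j)$ at point $i$. Normalized pre-activations have mean zero, so $Z_j(Y)\in E$. The map $Z_j$ is continuous and equivariant, and $Z_j(0)=0$. Discard the units with output weight zero. By homogeneity of ReLU, we may take the remaining output weights to be $\pm1$. Denote the corresponding index sets by $J_\pm$. Then
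$$
f_i-f_*=\sum_{j\in J_+}\sigma_j(Z_{j,i})-\sum_{j\in J_-}\sigma_j(Z_{j,i}),\qquad
\sigma_j(t):=\sigma(t+\beta_j)-\sigma(\beta_j).\tag{7}
$$

*Step 2: properties of one unit.* The function $\sigma_j$ is convex, vanishes at zero, and is linear on $[-|\beta_j|,|\beta_j|]$. Therefore:

- (a) For $z\in E$ we have $\sum_i\sigma_j(z_i)\ge0$, with equality if $\|z\|\le|\beta_j|$.

The formula for $\sigma_j$ also gives:

- (b) $\sigma_j(t)\ge-\sigma(\beta_j)$ for all $t$, with equality if $t\le-|\beta_j|$.

Put $b_\pm:=\sum_{j\in J_\pm}\sigma(\beta_j)$.

*Step 3: each sign needs $d$ units.* Let $s(Y)=1$, and sum (7) over $i$. By (6) and (a), some $j\in J_+$ satisfies $\|Z_j(Y)\|>|\beta_j|$. By compactness, there is $\tau>0$ such that
$$
\text{for each }Y\text{ with }s(Y)=1,\text{ some }j\in J_+\text{ has }\|Z_j(Y)\|\ge|\beta_j|+\tau.\tag{8}
$$
In particular, $Z_+:=(Z_j)_{j\in J_+}$ does not vanish on this sphere. If $|J_+|<d$, padding $Z_+$ with zeros and normalizing gives an equivariant self-map of the sphere that is not surjective. This contradicts (F3), so $|J_+|\ge d$.

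*Step 4: the equality case.* Suppose that $|J_+|=d$. By (F3), the image of the sphere under $Z_+$ meets every open ray from the origin in $E^d$. Hence there are $Y$ with $s(Y)=1$ and $\lambda>0$ such that
$$
Z_j(Y)=\lambda\,(|\beta_j|+\tau)\Big(-1,\frac1{q-1},\dots,\frac1{q-1}\Big)\qquad\text{for all }j\in J_+ .
$$
By (8), $\lambda\ge1$. Thus $Z_{j,1}(Y)\le-|\beta_j|$ for every $j\in J_+$. Now (6), (7) and (b) give
$$0<f_1(Y)-f_*\le-b_++b_-,$$
so $b_->b_+$.

Apply Steps 3 and 4 to $-f$ on the sphere $s=3$. They give $|J_-|\ge d$, and $b_+>b_-$ if $|J_-|=d$. The two sets cannot both have size $d$, and so $|J_+|+|J_-|\ge2d+1$. ∎

### 4.5 Independence of the training and inference maps

Theorem 2 covers measures that are not empirical measures of size $B$. In our construction, the inference map approximates the frozen-batch map of one such measure.

**Theorem 10 (Independent prescription of the two modes).** *Let $\varepsilon>0$ and $B\ge2$. Let batches consist of $B$ independent draws from a distribution $P$ that is supported on a compact set $K\subset\mathbb R^d$ and is not a point mass. For every admissible $T$, every $H\in C(K)$ and every $\eta>0$, there is a BN network of depth two with*
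$$
\sup_{X\in K^B}\|f^{\rm tr}(X)-T(X)\|<\eta,\qquad
\sup_{x\in K}|f^{\rm inf}(x)-H(x)|<\eta .
$$

*Proof.* Let $D$ have radius $\operatorname{diam}K$, and let $x_P$ be the mean of $P$. The measure $\bar\nu:=\mathbb E\,\nu_X$ is the law of $x_1-\bar x$. It has mean zero and is supported in $D$. If $a\ne b$ lie in the support of $P$, then the support of $\bar\nu$ contains the points $\frac kB(a-b)$ for all integers $|k|\le B-1$. There are $2B-1>B$ of them, so $\bar\nu\neq\nu_X$ for every batch $X$.

The image of the map $\pi$ of Corollary 3 and the set $\{(x-x_P,\bar\nu):x\in K\}$ are therefore disjoint compact subsets of $\mathcal Z$. By Tietze's theorem, some $F\in C(\mathcal Z)$ satisfies
$$F(x_i-\bar x,\nu_X)=T_i(X),\qquad F(x-x_P,\bar\nu)=H(x).$$
Choose a centering network $f^0$ of the form (3) with $\|f^0-F\|<\eta/2$, and take $f^t$ from Lemma 1. Its training map has the required accuracy for small $t$.

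Now evaluate $f^t$ in inference mode. All stored variances are $O(t^2)$. A first-layer unit with weight $tw$ has stored mean $t\langle w,x_P\rangle$, so its output converges uniformly to $\sigma(\langle w,x-x_P\rangle+\beta)$. By Lemma 1, the stored mean of the $m$th second-layer unit, divided by $t$, converges to $\mathbb E[\nu_X\phi_m]=\bar\nu\phi_m$. The inference map thus converges uniformly on $K$ to
$$
c+\sum_ma_m\sigma\big(\phi_m(x-x_P)-\bar\nu\phi_m+\beta_m\big)=f^0(x-x_P\mid\bar\nu),
$$
which is within $\eta/2$ of $H(x)$. ∎

**Remark 4 (Near-minimizers of the training loss).** Take $T$ to be the training map of any given BN network. For a loss that is Lipschitz in the prediction, Theorem 10 yields a second network with almost the same loss on every labeled batch from $K$, and with an essentially arbitrary inference map. Without a restriction on the parameters, near-optimality of the training objective therefore gives no guarantee at inference. This holds at every finite batch size $B\ge2$, even for the population objective.

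## 5 Discussion

Each BN unit reads only two moments of its input. After one nonlinear layer, however, the centered features determine the signed measure $\delta_y-\nu$, and hence the whole centered batch. This is why depth two is the threshold. Theorem 7 shows that the effect does not come from the stabilizer: it is enough to know on which side of each through-centroid hyperplane an example lies.

Centering does have a cost in width. By convexity, a ReLU unit of the last layer can move the batch mean of the output in only one direction, fixed by the sign of its output weight. Symmetry forces $d$ units for each direction, and the two groups cannot both have this minimal size.

The results also bear on information leakage. Apart from continuity and the symmetries, the architecture places no restriction on how a network uses the other examples in its batch. A guarantee against leakage must rely on something further, such as bounds on the parameters or properties of the optimizer.

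## 6 Limitations

**A gap of one unit.** We determine the minimal depth and the minimal width of the last hidden layer exactly. We do not decide whether the minimal overall width is $2d+1$ or $2d+2$. The width results concern ReLU, scalar outputs, $\varepsilon>0$ and the uniform norm. The lower bound uses batches with repeated examples and makes no claim about average error.

**Existence without rates.** We give no bounds on the total number of units or on the size of the parameters. The constructions use large scales $\gamma$, and we do not claim that gradient descent finds them.

**Degenerate batches and stored statistics.** Theorem 7 fixes the batch size and excludes degenerate batches. Theorem 10 uses the exact expectations of the batch statistics, and does not model the fluctuations of a moving average.

## 7 Conclusion

A multilayer perceptron whose examples interact only through BN is a universal approximator of continuous equivariant functions of the centered batch. It needs two hidden layers. With ReLU and unbounded depth, it needs width $2d+1$ or $2d+2$, regardless of the batch size. Its training-time and inference-time functions can be chosen independently. The remaining unit in the width, and approximation rates under norm constraints, are left open.

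## References

- R. Balestriero and R. G. Baraniuk. Batch normalization explained. arXiv:2209.14778, 2022.
- C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.
- J. Bronskill, J. Gordon, J. Requeima, S. Nowozin and R. E. Turner. TaskNorm: Rethinking batch normalization for meta-learning. *ICML*, 2020.
- R. Burkholz. Batch normalization is sufficient for universal function approximation in CNNs. *ICLR*, 2024.
- H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.
- A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics* 19, 1983.
- T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
- A. Giannou, S. Rajput and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.
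- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- K. He, H. Fan, Y. Wu, S. Xie and R. Girshick. Momentum contrast for unsupervised visual representation learning. *CVPR*, 2020.
- S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- T. Lucas, C. Tallec, J. Verbeek and Y. Ollivier. Mixed batches and symmetric discriminators for GAN training. *ICML*, 2018.
- W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 1994.
- T. Pevný and V. Kovařík. Approximation capability of neural networks on spaces of probability measures and tree-structured domains. arXiv preprint, 2019.
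- X. Qi, Y. Wei, F. Yu, F. Shen, V. Murino and C. Beyan. Training-time batch normalization reshapes local partition geometry in piecewise-affine networks. arXiv:2605.04946, 2026.
- B. Rubin. Inversion and characterization of the hemispherical transform. *Journal d'Analyse Mathématique*, 1999.
- T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- A. Sannai, Y. Takai and M. Cordonnier. Universal approximations of permutation invariant/equivariant functions by deep neural networks. arXiv:1903.01939, 2019.
- S. Schneider, E. Rusak, L. Eck, O. Bringmann, W. Brendel and M. Bethge. Improving robustness against common corruptions by covariate shift adaptation. *NeurIPS*, 2020.
- N. Segol and Y. Lipman. On universal equivariant set networks. *ICLR*, 2020.
- D. X. Wu, C. Yun and S. Sra. On the training instability of shuffling SGD with batch normalization. *ICML*, 2023.
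- Y. Wu and J. Johnson. Rethinking "batch" in BatchNorm. arXiv:2105.07576, 2021.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.
- K. M. Yi, E. Trulls, Y. Ono, V. Lepetit, M. Salzmann and P. Fua. Learning to find good correspondences. *CVPR*, 2018.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.
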